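# SDP ≈ Any Algorithm: The Sharp Worst-Case Guarantee for Linearly Projecting Repeated Gaussian Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised dimension reduction seeks a few linear features that keep classes apart. The best features are widely considered out of computational reach, so methods are usually compared with one another and not with the optimum. We determine how close to the optimum an algorithm can be guaranteed to come. Our classes are Gaussian with known parameters, and all covariance eigenvalues lie in $[1,\kappa]$. We project $m$ independent observations from one class jointly onto $dm$ features and let $m\to\infty$. For any number of classes, one semidefinite program (SDP) and one eigendecomposition give a projection whose error exponent is at least $1/(10\kappa)$ of the optimum. Conversely, for every $\varepsilon>0$, no algorithm of any running time approximates the optimal exponent within a factor $O(\kappa^{1-\varepsilon})$ on all inputs. Nor can an algorithm always output a projection of finite block length with that guarantee. The lower bound starts from the theorem MIP* = RE, and it lets $\kappa$, the dimension and the number of classes depend on the instance. In this setting, unlimited computation cannot improve the power of $\kappa$ that polynomial time already achieves.

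&nbsp;

Classifiers for wide data usually begin with a linear projection. Principal components analysis (PCA) chooses it without the labels. Vogelstein, Tang, Zheng, Burns and Maggioni [1] showed that the labels can be used at almost no cost. Their method, LOL, appends the mean difference to the leading eigenvectors of the within-class covariance. For two Gaussian classes with a shared covariance, it retains at least as much Chernoff information as the same number of eigenvectors alone.

Behind that comparison lies a harder question: how far is a practical projection from the *best* one? The authors of [1] regard direct optimization as infeasible, and they raise the question of whether it can be done in finite time at all. For two classes with a known shared covariance, Fisher's direction settles the matter. The question has real force when there are many classes and their covariances differ. For differing covariances, [1] proposes concatenating class-specific eigenvectors (QOQ) and supports the proposal by simulation.

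We answer the question for repeated observations, the regime in which Chernoff information governs the error. The answer depends on one number, $\kappa$, which bounds how much the class covariances differ. A method shaped like LOL, with means first and then a nested list of eigenvectors, loses a factor $O(\kappa)$. No algorithm can guarantee a smaller power of $\kappa$. This impossibility uses no complexity assumption.

## Results

### The Wide Gaussian Setting

There are $K$ equally likely, distinct classes $\mathcal N(\mu_c,\Sigma_c)$ on $\mathbb R^p$. Their parameters are rational and given, and
$$I\preceq\Sigma_c\preceq\kappa I\qquad(c=1,\dots,K).$$
A common change of coordinates is harmless, so the shared-covariance model corresponds to $\kappa=1$.

We observe $m$ independent draws from one unknown class. Equivalently, we observe one wide vector in $\mathbb R^p\otimes\mathbb R^m$ with covariance $\Sigma_c\otimes I$. The projection may mix the draws, whereas in [1] it acts on each draw separately. For $d\ge1$, let $L_m(d)$ be the least Bayes error over all linear maps to at most $dm$ features. The optimal exponent is
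$$E(d)=\limsup_{m\to\infty}-\tfrac1m\log L_m(d).$$

An orthogonal transformation turns the draws into $\sqrt m$ times their sample mean and $m-1$ independent *contrasts* with law $\mathcal N(0,\Sigma_c)$. A *block projection* keeps the sample mean and applies one fixed rational matrix to consecutive blocks of $b$ contrasts. If that matrix has at most $db$ rows, we say it uses $d$ features per observation. Omitting a bounded number of blocks makes room for the sample mean.

### Linear Gaussian Intuition

Every projection of the wide vector has an average footprint $\rho$ on a single observation. This is a $p\times p$ matrix with $0\preceq\rho\preceq I$ and $\operatorname{tr}\rho\le d$. We bound the separation of each pair of classes by a concave function of $\rho$ and maximize the smallest bound. We then run PCA *on the maximizing $\rho$*, keeping each eigenvector on a fraction of the contrasts determined by its eigenvalue. We call this the nested low-rank projection (NEL).

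The hard examples ask the classifier to measure a white noise level beneath strong interference. The interference depends on a word $w$, and it is quiet only near trajectories that follow the letters of $w$. One small subspace can contain quiet trajectories for every word if a certain system of matrix equations has a finite-dimensional solution. Otherwise, we show that every subspace is almost entirely noisy for most words. Telling these cases apart is the halting problem.

### Statistical Theory

**Theorem 1.** *Given rational classes with $I\preceq\Sigma_c\preceq\kappa I$ and an integer $1\le d\le p$, NEL computes in polynomial time descriptions of two block projections:*

1. *one with $d$ features per observation and error exponent at least $E(d)/(10\kappa)$;*
2. *one with $\kappa d$ features per observation and error exponent at least $E(d)/10$.*

In words, the loss depends on neither the number of classes nor the ambient dimension. The competitor may mix arbitrarily many observations.

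### Computational Theory

**Theorem 2.** *Fix a rational $\varepsilon\in(0,1)$ and an integer $\kappa_0$. From any Turing machine one can compute integers $d$ and $\kappa\ge\kappa_0$, and finitely many rational Gaussian classes with $I\preceq\Sigma_c\preceq\kappa I$, such that:*

1. *if the machine halts, then $E(d)\ge1/256$;*
2. *otherwise, $E(d')\le\kappa^{\varepsilon-1}d'/d$ for every $d'\ge1$.*

**Corollary.** *Fix $\varepsilon>0$ and $C\ge1$. No algorithm does any one of the following on all inputs, with $K$, $p$ and $\kappa$ unrestricted:*

1. *approximate $E(d)$ within a factor $C\kappa^{1-\varepsilon}$;*
2. *output a block projection with $d$ features per observation and exponent at least $E(d)/(C\kappa^{1-\varepsilon})$;*
3. *output a block projection with $C\kappa^{1-\varepsilon}d$ features per observation and exponent at least $E(d)/C$.*

Thus the power of $\kappa$ is optimal in both parts of Theorem 1.

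### Extension to Classification Accuracy

The same gap appears in the accuracy itself when some class differences shrink at the rate $m^{-1/2}$.

**Theorem 3.** *Fix a rational $\varepsilon\in(0,1/2)$. From any Turing machine one can compute $d$, $\kappa$ and rational parameters of finitely many classes $\mathcal N(\mu_c,\Sigma_c+m^{-1/2}\Delta_c)$. Their covariance eigenvalues lie in $[1,\kappa]$ for large $m$, and:*

1. *if the machine halts, then $\limsup_m L_m(d)\le\varepsilon$;*
2. *otherwise, $\liminf_m L_m(\kappa^{1-\varepsilon}d)\ge1-\varepsilon$.*

For example, no algorithm can tell whether $d$ features per observation reach 99% limiting accuracy, or $\kappa^{0.99}d$ features cannot exceed 1%.

## Discussion

For repeated Gaussian observations with known parameters, the best worst-case approximation factor available to any algorithm is $\kappa^{1+o(1)}$. These results do not say that LOL or QOQ performs poorly on typical data, and they do not address estimation. The hard instances have very many classes and features. For any one value of $m$, exhaustive search can approximate the best projection. What cannot be computed is how much a larger $m$ will help.

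**Related Work.** Kadota and Shepp [3] found the best linear features for two centered Gaussians. Loog and Duin [4] and Chen and Kortje [5] give spectral constructions for unequal means and covariances. Cho, Xu and Lai [6] study error exponents for linear measurements that vary between observations, which is the closest earlier model. We know of no earlier matching upper and lower bounds on the approximation factor in our setting.

The row-and-column splitting in Lemma 1 follows an idea of Pisier [7], and its level-set rounding follows Charikar [8].

Undecidability enters through MIP* = RE [2], which also underlies hardness for entangled constraint problems [9]. Uncomputability is known for channels with memory [10], and it has recently been reported for Gaussian networks [11] and quantum capacity [12]. Our task is quantitative: a constant gap between games must become a gap almost as large as the covariance condition number. The trajectory penalty resembles Kitaev's propagation Hamiltonian [13]. The use of a nearly superharmonic weight was suggested by the entropy theory of random walks [14]. Extracting an almost central state with the Powers–Størmer inequality goes back to Connes [15]. The main new step is the argument in Appendix D, which repeatedly reverses direction along a trajectory.

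**Next Steps.** We leave open the sharp factor for fixed $K$, and a matching lower bound for each fixed large $\kappa$. It would also be useful to analyze NEL with estimated parameters.

## A Theoretical Background

### I.A Bayes Error and Bhattacharyya Distance

Identify a projection with its row space $V$. Write $M_V$ for the compression of a symmetric matrix $M$ to $V$, suppressing tensor factors $\otimes I$.

Let $\mathrm{Bh}_{cc'}(V)=-\log\int\sqrt{f_cf_{c'}}$, where $f_c$ is the projected class density. This distance adds over independent blocks and increases with $V$. Total variation is at most $\sqrt{2\,\mathrm{Bh}}$. The standard two-class bounds [16] give, for the Bayes error,
$$\frac1{2K}e^{-2\min_{c\ne c'}\mathrm{Bh}_{cc'}(V)}\le L(V)\le\frac1K\sum_{c\ne c'}e^{-\mathrm{Bh}_{cc'}(V)}.\tag{1}$$

Fix a pair of classes. Put $\Delta=\Sigma_{c'}-\Sigma_c$ and $M_u=\Sigma_c+u\Delta$, and define
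$$Q(V;M,\Delta)=\|M_V^{-1/2}\Delta_VM_V^{-1/2}\|_F^2 .$$
The second derivative of $\log\det(M_u)_V$ is $-Q(V;M_u,\Delta)$. If $\delta_V$ is the projected mean difference, the Gaussian formula for the distance therefore reads
$$\mathrm{Bh}_{cc'}(V)=\tfrac18\delta_V^{\mathsf T}(M_{1/2})_V^{-1}\delta_V+\tfrac14\int_0^1\min(u,1-u)\,Q(V;M_u,\Delta)\,du.\tag{2}$$

### I.B Nonlocal Games

We use the following theorem [2, Section 12].

**Theorem (MIP\* = RE).** *From a Turing machine one can compute a finite two-player game with these properties.*

- *If the machine halts, then on one finite-dimensional space there are projective measurements $(P_{x,i})_i$, one for each question $x$ of either player. They satisfy $P_{x,i}P_{y,j}=0$ whenever $(x,y)$ can be asked and the answers $(i,j)$ are rejected.*
- *Otherwise, every finite-dimensional entangled strategy wins with probability at most $1/2$.*

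The first item is the perfect projective, consistent strategy of [2], restricted to the support of its reduced state. Regarding complex space as real space makes these projections real.

### I.C Matrix Inequalities

Write $\|\cdot\|_*$ for the trace norm. For $\theta\in(0,1)$, let $S(A)$ be the sum of the $\theta$th powers of the singular values of $A$. We use these standard facts [17, 18].

- $S$ is subadditive, and it is an increasing concave function of $AA^{\mathsf T}$.
- Hölder's inequality gives $S(AA')\le\frac12\operatorname{tr}(A^{\mathsf T}A)^\theta+\frac12\operatorname{tr}(A'A'^{\mathsf T})^\theta$.
- For symmetric matrices, $\|g(A)-g(A')\|_F\le\mathrm{Lip}(g)\|A-A'\|_F$.
- For positive matrices, $\|A-A'\|_F^2\le\|A^2-A'^2\|_*$ (Powers–Størmer).

## B The Nested Low-Rank Projection

Fix $I\preceq M\preceq\kappa I$ and a symmetric $\Delta$. For $\rho\succeq0$, define
$$f(\rho)=8\min_{X+Y+X^{\mathsf T}+Y^{\mathsf T}=\Delta}\Big\{\operatorname{tr}(X^{\mathsf T}M^{-1}XM^{-1})+\operatorname{tr}(Y^{\mathsf T}\rho YM^{-1})\Big\}.$$
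This function is nonnegative, increasing and concave.

**Lemma 1.**

1. *Let $P$ project orthogonally onto $V\subset\mathbb R^p\otimes\mathbb R^m$. Let $\rho$ be its partial trace over $\mathbb R^m$, divided by $m$. Then $Q(V;M,\Delta)\le mf(\rho)$.*
2. *Let $\rho\succeq0$ have eigenvalues $r_1\ge\dots\ge r_p$, and let $V_j$ be the span of its first $j$ eigenvectors. Put $r'_j=\min(1,\kappa r_j)$, $r'_{p+1}=0$ and $\omega_j=r'_j-r'_{j+1}$. Then $f(\rho)\le4\sum_j\omega_jQ(V_j;M,\Delta)$.*

*Proof.* Extend $M_V^{-1}$ by zero to an operator $G$ on the whole space. Then $G\preceq M^{-1}$ and $P/\kappa\preceq G\preceq P$. For any admissible $X,Y$,
$$Q=\|G^{1/2}\Delta G^{1/2}\|_F^2\le8\operatorname{tr}(X^{\mathsf T}GXG)+8\operatorname{tr}(Y^{\mathsf T}GYG).$$
Bound the first $G$ in the last term by $P$, and every other $G$ by $M^{-1}$. This proves part 1.

For part 2, apply Gram–Schmidt to the eigenvectors in the inner product given by $M$, obtaining $z_1,\dots,z_p$. The operator $G$ for $V_j$ is $G_j=\sum_{i\le j}z_iz_i^{\mathsf T}$, and $G_p=M^{-1}$.

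Choose $Z$ with $Z+Z^{\mathsf T}=\Delta$ and $z_i^{\mathsf T}Zz_l=0$ for $l>i$. Put $y_i=\sum_l(z_i^{\mathsf T}Zz_l)^2$. Triangularity gives
$$\sum_{i\le j}y_i\le\tfrac12Q(V_j;M,\Delta).$$
In this basis, let $X$ consist of the rows of $Z$ with $\kappa r_i\ge1$, and let $Y=Z-X$. With $r_{p+1}=0$, we have $\rho\preceq\kappa\sum_j(r_j-r_{j+1})G_j=\sum_i\kappa r_iz_iz_i^{\mathsf T}$. Hence
$$f(\rho)\le8\sum_ir'_iy_i=8\sum_j\omega_j\sum_{i\le j}y_i\le4\sum_j\omega_jQ(V_j;M,\Delta).\qquad\square$$

*Proof of Theorem 1.* For each pair of classes, define $F_{cc'}(\rho)$ from the right side of (2). Use the unprojected mean term for one observation, and replace each $Q$ by the corresponding $f(\rho)$. Let
$$F^*=\max\Big\{\min_{c\ne c'}F_{cc'}(\rho):0\preceq\rho\preceq I,\ \operatorname{tr}\rho\le d\Big\}.$$
Projection cannot increase the mean term. So Lemma 1(1) and (1) give $E(d)\le2F^*$.

Take a maximizer $\rho$. Its weights satisfy $\sum_j\omega_j\le1$ and $\sum_jj\omega_j\le\kappa d$. Keep the sample mean, project a fraction $\omega_j$ of the contrasts onto $V_j$, and discard the other contrasts. By Lemma 1(2), each pair has asymptotic Bhattacharyya distance at least $F^*/4$ per observation. The exponent is thus at least $E(d)/8$. The fractions $\omega_j/\kappa$ use $d$ features per observation and give exponent at least $E(d)/(8\kappa)$.

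It remains to check the running time. Subdivide $[0,1]$ geometrically toward both endpoints, stopping at distance $1/(200\kappa)$ from them. This gives $O(\log2\kappa)$ intervals on each of which $M_u$ is within a factor $1.01$ of one fixed matrix. The integral in (2) is then within a factor $1.01^2$ of a finite positive sum, uniformly in $V$. We use this sum to define $F_{cc'}$.

The constraint $y\le f(\rho)$ says that a quadratic polynomial in the free entries of $X,Y$ is nonnegative. Its coefficients are affine in $(\rho,y)$, so this is a linear matrix inequality. The maximization is therefore an SDP of polynomial size over a bounded set of $\rho$. The interior point $dI/(2p)$ has a positive objective value of polynomial bit length, so the ellipsoid method achieves 1% relative accuracy in polynomial time.

Mixing in 1% of that interior point bounds $\rho$ away from singularity. Rational approximations to its eigenspaces and weights then lose at most another 1%. All these losses fit between the constants 8 and 10. $\square$

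## C The Hard Classes

### III.A Construction

Fix the game from I.B, and put $\alpha=\varepsilon/14$ and $\theta=1-\alpha$. Let $B$ be a large integer, and set
$$k=\lceil B^\alpha\rceil,\qquad d=k+1,\qquad\beta=1+k^{-3},\qquad\Lambda=\log B,\qquad\xi=\Lambda^{-8}.$$
From now on, constants $C$ and $O(\cdot)$ depend only on the game and $\varepsilon$, and are computable from them. Every requirement that $B$ be large is likewise computable.

Let $n$ be the number of question–answer pairs $(x,i)$. Adding unused questions ensures $n\ge3$. Let $\Gamma$ be the free product of $n$ groups of order two, with generators $s_{x,i}$. The alphabet $\mathcal A$ consists of these generators and the identity.

Write $p_{x,i}=(1+s_{x,i})/2$ in the group algebra. The finite set $\mathcal R$ of *relations* consists of:

- $1-\sum_ip_{x,i}$ for each question $x$;
- $p_{x,i}p_{x,j}$ for $i\ne j$;
- $p_{x,i}p_{y,j}$ for each rejected answer pair to questions that can be asked together.

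Choose a rational square $\lambda$ with $1/\beta\le(n-1)\lambda<1$. The weight $\nu(g)=\lambda^{|g|}$, where $|g|$ is word length, is summable. On $\mathcal K=\ell^2(\Gamma,\nu)\otimes\mathbb R^m$ define $(\pi_af)(g)=f(ga)$. Then $\pi_a^2=I$ and $\|\pi_a\|^2\le2n$.

For a uniform letter $a$ and $g\ne1$,
$$\mathbb E\,\frac{\nu(ga)}{\nu(g)}=\frac{1+\lambda^{-1}+(n-1)\lambda}{n+1}\le\beta .$$
At $g=1$ this average is at most one. Thus $T_a=\pi_a/\sqrt\beta$ satisfies
$$\mathbb E\,T_a^{\mathsf T}T_a\preceq I.\tag{3}$$
The same inequality holds for any product of these operators with independent letters.

For a word $w\in\mathcal A^k$, define a quadratic form on $\mathcal K^{k+1}$ by
$$H_w(u_0,\dots,u_k)=\sum_{\ell=1}^k\|u_\ell-\pi_{w_\ell}u_{\ell-1}\|^2+\sum_{\ell=0}^k\sum_{r\in\mathcal R}\|r(\pi)u_\ell\|^2 .$$
Its operator norm is at most an integer $C_0$ depending only on the game.

Choose a ball in $\Gamma$ whose complement has at most $1/(C_0B)$ times the ball's weight. Let $\mathbb R^p$ be the space of $(k+1)$-tuples of scalar functions supported on this ball. Define $\Sigma_w$ as the compression of $I+BH_w$ to that space. It is rational in the basis of normalized point masses. With $\kappa=C_0B+2$, we have $I\preceq\Sigma_w\preceq(\kappa-1)I$.

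For $V\subset\mathbb R^p\otimes\mathbb R^m$, put
$$q_w(V)=\operatorname{tr}(\Sigma_w)_V^{-2}.$$

**Proposition.** *For sufficiently large $B$:*

1. *if the machine halts, there are $b$ and $V\subset\mathbb R^p\otimes\mathbb R^b$ of dimension $db$ with $q_w(V)\ge b/4$ for every $w$;*
2. *otherwise, $\mathbb E_w\,q_w(V)\le\kappa^{\varepsilon-1}\dim V/d$ for every $m$ and every $V$, where $w$ is uniform.*

*Proof of part 1.* The reflections $2P_{x,i}-I$ define an orthogonal representation $h$ of $\Gamma$ on some $\mathbb R^b$ that annihilates $\mathcal R$. For $z\in\mathbb R^b$, set $f_z(g)=h(g)z$. Then $\pi_af_z=f_{h(a)z}$ and $r(\pi)f_z=0$ for $r\in\mathcal R$.

Let $V$ consist of all tuples $(f_{z_0},\dots,f_{z_k})$, truncated to the ball. If $z_\ell=h(w_\ell)z_{\ell-1}$ for every $\ell$, the untruncated tuple lies in the kernel of $H_w$. Its truncation $u$ therefore has $H_w(u)\le\|u\|^2/B$. These tuples form a $b$-dimensional space, so $(\Sigma_w)_V$ has at least $b$ eigenvalues at most 2. $\square$

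For the rest of Appendices C and D, assume that the machine does not halt.

### III.B There Is No Almost Invariant State

**Lemma 2.** *There is a computable $\gamma>0$, depending only on the game, with the following property. There are no finite-rank $\psi\succeq0$ on $\mathcal K$ with $\|\psi\|_F=1$ and contractions $h_a$ for which all of*
$$\|\pi_a\psi-h_a\psi\|_F,\qquad\|h_a\psi-\psi h_a\|_F,\qquad\|r(\pi)\psi\|_F\qquad(a\in\mathcal A,\ r\in\mathcal R)$$
*are at most $\gamma$.*

*Proof.* Suppose they exist, and write $\approx$ for Frobenius distance $O(\sqrt\gamma)$. Compressing $h_a$ to the range of $\psi$ preserves the hypotheses up to a constant factor.

Since $\pi_a^2=I$, we have $\|\psi-h_a\psi h_a\|_F=O(\gamma)$. Hence
$$\|h_a^{\mathsf T}\psi-\psi h_a\|_F^2\le2-2\langle\psi,h_a\psi h_a\rangle=O(\gamma).$$
The symmetric part $g_a$ of $h_a$ thus satisfies $g_a\psi\approx\pi_a\psi\approx\psi g_a$, and so $g_a^2\psi\approx\psi$. On $[-1,1]$ we have $|\operatorname{sign}y-y|\le1-y^2$, taking $\operatorname{sign}0=1$. We may therefore replace $h_a$ by the reflection $\operatorname{sign}g_a$.

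Induction on degree now gives $z(\pi)\psi\approx\psi z(h)\approx z(h)\psi$ for each fixed element $z$ of the group algebra. Consequently $z(h)\psi\approx0$ for each fixed $z$ in the two-sided ideal generated by $\mathcal R$.

For a question $x$, measure the projections $p_{x,1}(h),p_{x,2}(h),\dots$ in order. Answer with the first success, or with the last answer if there is none. The operator $M_{x,i}$ of this measurement is a fixed polynomial in $h$, congruent to $p_{x,i}$ modulo the ideal.

Let both players use these measurements, with $\psi$ regarded as their shared unit vector. A rejected pair has probability
$$\langle\psi,M_{x,i}\psi M_{y,j}\rangle=\langle\psi,M_{x,i}M_{y,j}\psi\rangle+O(\sqrt\gamma)=O(\sqrt\gamma).$$
For small $\gamma$, this finite-dimensional strategy wins with probability above $1/2$, a contradiction. $\square$

## D Theoretical Properties of Quiet Trajectories

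### IV.A Pooling

All probability spaces below are finite. For a random operator $Y$ from a Euclidean space into $\mathcal K$, and a collection $W$ of random variables, define
$$S_W(Y)=\mathbb E\operatorname{tr}\big(\mathbb E[YY^{\mathsf T}\mid W]\big)^{\theta/2}.$$
We say that $W$ is *revealed* and all other randomness is *pooled*. Pooling amounts to placing the possible values of $Y$ side by side, each weighted by the square root of its probability.

By I.C, $S_W$ is subadditive, and it does not increase when more is revealed. It also does not increase when $Y$ is multiplied on the right by a random contraction.

**Lemma 3.** *Let $T$ and $Y$ be random operators, possibly dependent, with $\mathbb ET^{\mathsf T}T\preceq I$. Write $\mathbb EYY^{\mathsf T}=U\sigma^2U^{\mathsf T}$, with $U$ an isometry and $\sigma$ positive diagonal. Put*
$$R=\sigma^{-1/2}U^{\mathsf T}YY^{\mathsf T}U\sigma^{-1/2},\qquad R'=\sigma^{1/2}U^{\mathsf T}T^{\mathsf T}TU\sigma^{1/2}.$$
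*Then*
$$S_\emptyset(Y)-\mathbb ES(TY)\ge\frac{1-\theta}2\,\mathbb E\Big(\|R^{\theta/2}-\sigma^{\theta/2}\|_F^2+\|R'^{\,\theta/2}-\sigma^{\theta/2}\|_F^2\Big).$$

*Proof.* Factor $TY=(TU\sigma^{1/2})(\sigma^{-1/2}U^{\mathsf T}Y)$. Hölder's inequality gives $2S(TY)\le\operatorname{tr}R^\theta+\operatorname{tr}R'^{\,\theta}$.

For $u>0$ and $r\ge0$,
$$u^\theta+\theta u^{\theta-1}(r-u)-r^\theta\ge(1-\theta)(r^{\theta/2}-u^{\theta/2})^2.$$
Indeed, with $z=(r/u)^{\theta/2}$, this is the weighted arithmetic–geometric mean inequality $\theta z^{2/\theta}+2(1-\theta)z\ge(2-\theta)z^2$.

Sum over pairs of eigenvalues of $\sigma$ and $R$, weighting by the squared inner products of their eigenvectors. This yields
$$\operatorname{tr}\sigma^\theta+\theta\operatorname{tr}\sigma^{\theta-1}(R-\sigma)-\operatorname{tr}R^\theta\ge(1-\theta)\|R^{\theta/2}-\sigma^{\theta/2}\|_F^2,$$
and likewise for $R'$. Take expectations, using $\mathbb ER=\sigma$ and $\mathbb ER'\preceq\sigma$. $\square$

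### IV.B The Gain from One Independent Letter

**Lemma 4.** *There is a computable $\eta>0$, depending only on the game and $\theta$, for which the following holds whenever $\beta\le1+\eta$. Let a uniform letter $a$, a collection $W$ and a random isometry $O:\mathbb R^N\to\mathcal K$ be independent. Let $Y$ be a random operator and $O'$ a random isometry, both from $\mathbb R^N$ to $\mathcal K$. Suppose that*
$$\mathbb E\|\pi_aY-O\|_F^2,\qquad\mathbb E\|Y-O'\|_F^2,\qquad\mathbb E\|r(\pi)Y\|_F^2\quad(r\in\mathcal R)$$
*are all at most $\eta N$. Then $S_W(Y)\ge S_{W,a}(T_aY)+\eta N$.*

*Proof.* Suppose not. Condition on $W$, pool everything except $a$, and apply Lemma 3 with $T=T_a$. Put $\psi=U\sigma U^{\mathsf T}$. All estimates in the next three paragraphs hold in expectation over $W$ and $a$.

Lemma 3 gives $\|R^{\theta/2}-\sigma^{\theta/2}\|_F^2=O(\eta N)$. Pooled isometries form a contraction, so the hypothesis on $O'$ gives $\operatorname{tr}(\sigma-I)_+^2\le\eta N$. Also $R\preceq|\mathcal A|\sigma$ pointwise. Hence the eigenvalues of $\sigma$ and $R$ above $2|\mathcal A|$ have sum of squares $O(\eta N)$.

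If $u,r\le2|\mathcal A|$, then $u(\sqrt r-\sqrt u)^2\le C(r^{\theta/2}-u^{\theta/2})^2$. Otherwise the left side is at most $\max(u,r)^2$. Summing over pairs of eigenvectors as before gives
$$\|R^{1/2}\sigma^{1/2}-\sigma\|_F^2=O(\eta N).\tag{4}$$
The same argument applies to $R'$.

Write $T_aU\sigma^{1/2}=U_aR'^{\,1/2}$ with $U_a$ an isometry, and set $h_a=U_aU^{\mathsf T}$. Estimate (4) for $R'$ gives $\|\pi_a\psi-h_a\psi\|_F^2=O(\eta N)$. Estimate (4) for $R$ shows that $\mathbb E[YY^{\mathsf T}\mid W,a]=U\sigma^{1/2}R\sigma^{1/2}U^{\mathsf T}$ is within $O(\sqrt\eta N)$ of $\psi^2$ in trace norm. To that accuracy, therefore,
$$h_a\psi^2h_a^{\mathsf T}\approx\pi_a\psi^2\pi_a^{\mathsf T}\approx\mathbb E[\pi_aYY^{\mathsf T}\pi_a^{\mathsf T}\mid W,a]\approx\mathbb E\,OO^{\mathsf T}.$$
The last step uses independence. We also have $\|r(\pi)\psi\|_F^2\le\eta N$.

Choose a value of $W$ at which these estimates hold for every letter and relation, with larger constants. The identity letter gives $\psi^2\approx\mathbb EOO^{\mathsf T}$, so $\|\psi\|_F^2=(1+O(\sqrt\eta))N$. Since $h_a$ is isometric on the range of $\psi$, Powers–Størmer gives
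$$\|h_a\psi-\psi h_a\|_F^2\le\|h_a\psi h_a^{\mathsf T}-\psi\|_F^2=O(\sqrt\eta N).$$
After normalizing $\psi$, this contradicts Lemma 2 for small $\eta$. $\square$

### IV.C Turning Around

A *path* of length $t\le k$ and width $D$ consists of independent uniform letters $a_1,\dots,a_t$ and contractions $Y_0,\dots,Y_t$ from one Euclidean space into $\mathcal K$. Each $Y_i$ may depend on all the letters, but its possible ranges must together span at most $D$ dimensions. The *defect* of the path is
$$\mathrm{Def}=\sum_{i=1}^t\big[S_\emptyset(Y_i-\pi_{a_i}Y_{i-1})+S_\emptyset(Y_{i-1}-\pi_{a_i}Y_i)\big]+\sum_{i=0}^t\sum_{r\in\mathcal R}S_\emptyset(r(\pi)Y_i).$$
Reversing a path preserves its defect. An interval $(i,j]$ denotes the letters $a_{i+1},\dots,a_j$, and its *end times* are $i$ and $j$.

Put $T_{(i)}=T_{a_i}\cdots T_{a_1}$. Telescoping, and applying Lemma 3 and (3) to each term, gives
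$$\mathbb ES\big(Y_i-\beta^{i/2}T_{(i)}Y_0\big)\le2\,\mathrm{Def},\qquad\mathbb ES(Y_t)\le\beta^kS_\emptyset(Y_0)+2\,\mathrm{Def}.\tag{5}$$
The next lemma shows that near equality in the second bound forces a large gain halfway along the path.

**Lemma 5.** *Let $t\ge\sqrt k$ and $s=S_\emptyset(Y_0)$. Suppose that $s\ge k^2\mathrm{Def}+D/B^2$ and $\mathbb ES(Y_t)\ge(1-\xi)s$. Then, for $i=\lfloor t/2\rfloor$,*
$$S_{(i,t]}(Y_i)\ge\frac{ts}{C\Lambda}.$$

*Proof.* **Choosing a scale.** Use the notation of Lemma 3 with $Y=Y_0$ and $T=T_{(t)}$. There are at most $D$ entries of $\sigma$, all at most one. Those below $B^{-6}$ contribute at most $s/2$ to $s=\operatorname{tr}\sigma^\theta$. So some dyadic band contributes at least $s/(C\Lambda)$.

Rescale all the $Y_i$ so that this band is $[1,2)$. We will not need them to be contractions again. If the band has $N$ entries, then $s\le C\Lambda N$. Let $J$ be the coordinate isometry from $\mathbb R^N$ onto the band.

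By (5), $\mathbb ES(T_{(t)}Y_0)\ge(1-C\xi)s$. Lemma 3 then gives
$$\mathbb E\|R^{\theta/2}-\sigma^{\theta/2}\|_F^2+\mathbb E\|R'^{\,\theta/2}-\sigma^{\theta/2}\|_F^2\le C\Lambda^{-7}N.\tag{6}$$

**The band moves almost isometrically.** Let $G_i$ be the Gram matrix of $T_{(i)}UJ$, and let $O_i$ be the isometry in its polar decomposition. Both depend only on $a_1,\dots,a_i$. We have
$$G_t\succeq J^{\mathsf T}\sigma^{-1/2}\min(R',2)\,\sigma^{-1/2}J.$$
The right side would equal $I$ if $R'$ were $\sigma$. Since $\min(y,2)$ is a Lipschitz function of $y^{\theta/2}$, estimate (6) yields $\mathbb E\operatorname{tr}(I-G_t)_+\le CN/\Lambda$.

By (3), $\mathbb E[G_t\mid a_1,\dots,a_i]\preceq G_i$. The function $\operatorname{tr}(I-\cdot)_+$ is convex and decreasing, so the same bound holds for every $G_i$. Since also $\mathbb E\operatorname{tr}G_i\le N$,
$$\mathbb E\|T_{(i)}UJ-O_i\|_F^2\le\mathbb E\|G_i-I\|_*\le CN/\Lambda.\tag{7}$$

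**Extracting the band from the path.** Put $g(y)=\min(1,\sqrt y)$. The polar decomposition of $\sigma^{-1/2}U^{\mathsf T}Y_0$ provides a random contraction $Z_1$ with $\sigma^{-1/2}U^{\mathsf T}Y_0Z_1=g(R)$. The contraction $Z=Z_1\sigma^{-1/2}J$ then satisfies
$$Y_0Z=UJ+U\sigma^{1/2}\Xi,\qquad\Xi=(g(R)-g(\sigma))\sigma^{-1/2}J.$$
By (6), $\mathbb E\|\Xi\|_F^2\le C\Lambda^{-7}N$.

Split $\sigma=\sigma_{\rm hi}+\sigma_{\rm lo}$ into its entries above $\Lambda^4$ and the rest. Since $\theta>1/2$, we have $\operatorname{rank}\sigma_{\rm hi}\le CN/\Lambda$ and $\operatorname{tr}\sigma_{\rm lo}\le C\Lambda^3N$. Let $\Pi$ project onto the intersection of the following subspaces of $\mathbb R^N$:

- the kernel of $\sigma_{\rm hi}^{1/2}\Xi$;
- the right singular subspace of $\Xi$ for singular values at most $\Lambda^{-3}$;
- the right singular subspaces, for singular values at most $1/\Lambda$, of all the operators $(Y_i-\beta^{i/2}T_{(i)}Y_0)Z$ and $r(\pi)Y_iZ$.

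The first two have expected codimension $O(N/\Lambda)$. By (5), the others have total expected codimension at most $Ct\Lambda\,\mathrm{Def}\le C\Lambda^2N/k$. Hence $\mathbb E\operatorname{tr}(I-\Pi)\le CN/\Lambda$.

Set $Y'_i=Y_iZ\Pi$. Up to an operator of norm at most $1/\Lambda$,
$$Y'_i=\beta^{i/2}T_{(i)}UJ\Pi+\beta^{i/2}T_{(i)}U\sigma_{\rm lo}^{1/2}\,\Xi\Pi.$$
By (3), the last term has expected squared Frobenius norm at most $2\Lambda^{-6}\operatorname{tr}\sigma_{\rm lo}$. Together with (7), this gives, for every $i$ and $r$,
$$\mathbb E\|Y'_i-O_i\|_F^2\le CN/\Lambda,\qquad\|r(\pi)Y'_i\|_F^2\le N/\Lambda^2 .$$
Since $\pi_{a_i}T_{(i)}=T_{(i-1)}/\sqrt\beta$, estimate (7) also gives $\mathbb E\|\pi_{a_i}Y'_i-O_{i-1}\|_F^2\le CN/\Lambda$.

**Adding the gains.** For large $B$, Lemma 4 applies to $Y'_i$ with $a=a_i$, $W=(i,t]$ and $O=O_{i-1}$. Put $b_i=S_{(i,t]}(Y'_i)$. Then
$$b_i\ge\beta^{-1}b_{i-1}+\eta N-S_\emptyset(Y_{i-1}-\pi_{a_i}Y_i).$$
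Thus $b_i\ge i\eta N/2-\mathrm{Def}$. The claim follows from $S_{(i,t]}(Y_i)\ge b_i$, $N\ge s/(C\Lambda)$ and $\mathrm{Def}\le s/k^2$. $\square$

### IV.D Iterating the Reversal

Each reversal multiplies the pooled value by a power of $k$. It shortens the available interval by only a power of $\log B$.

**Lemma 6.** *Let $X_0,\dots,X_k$ be a path of width $D$. Let $W$ be an interval with $|W|\ge k^{3/4}$, and let $\ell$ be one of its end times. Suppose*
$$v=S_W(X_\ell)\ge k^3\mathrm{Def}+D/B.$$
*Then some interval $W'$ with $|W'|\ge|W|/\Lambda^{11}$ has an end time $\ell'$ with $S_{W'}(X_{\ell'})\ge\sqrt k\,v$.*

*Proof.* Reverse and shift the indices so that $\ell=0$ is the left end of $W$. Put $n_1=\lceil\Lambda^{10}\rceil$, $t=\lfloor|W|/n_1\rfloor$ and
$$v_j=S_{(jt,n_1t]}(X_{jt})\qquad(0\le j\le n_1).$$
We have $v_0\ge v\ge D/B$ and $v_j\le D$, while $(1+\xi/8)^{n_1}>B$. So there is a first $j$ with $v_{j+1}\le(1+\xi/8)v_j$. It satisfies $v_j\ge v$.

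Fix the letters in $((j+1)t,n_1t]$, and call their value $\omega$. Pool all letters outside $(jt,n_1t]$. Reading backward from time $(j+1)t$ to time $jt$ now gives a path $Y_0,\dots,Y_t$ of width $D$. For this path put $s_\omega=S_\emptyset(Y_0)$ and $e_\omega=\mathbb ES(Y_t)$, and call its defect $\mathrm{Def}_\omega$. Then
$$\mathbb E_\omega s_\omega=v_{j+1},\qquad\mathbb E_\omega e_\omega=v_j,\qquad\mathbb E_\omega\mathrm{Def}_\omega\le\mathrm{Def}.$$

By (5), the quantity $\beta^ks_\omega+2\mathrm{Def}_\omega-e_\omega$ is nonnegative. It follows that $\mathbb Es_\omega\ge0.9v_j$. The mean of that quantity is at most $\xi v_j/4$. So those $\omega$ with $e_\omega<(1-\xi)s_\omega$ contribute at most $v_j/4$ to $\mathbb Es_\omega$. Those with $s_\omega<k^2\mathrm{Def}_\omega+D/B^2$ contribute at most $v/k$.

The remaining $\omega$ contribute at least $v/2$, and Lemma 5 applies to each of them. Take $\ell'=(j+1)t-\lfloor t/2\rfloor$ and $W'=(jt,\ell']$. Averaging over $\omega$ and then pooling it gives
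$$S_{W'}(X_{\ell'})\ge\frac{tv}{C\Lambda}\ge\sqrt k\,v.$$
Finally, $|W'|\ge t/2\ge|W|/\Lambda^{11}$. $\square$

*Proof of the Proposition, part 2.* We first show that every path of length $k$ and width $D$ satisfies
$$\mathbb ES(X_\ell)\le k^3\mathrm{Def}+D/B\qquad(0\le\ell\le k).\tag{8}$$
Every $\ell$ is an end time of an interval $W$ with $|W|\ge k/2$, and $S_W(X_\ell)\ge\mathbb ES(X_\ell)$. If (8) failed, we could apply Lemma 6 successively $\lceil2/\alpha\rceil+1$ times. For large $B$, all the intervals would remain longer than $k^{3/4}$. The final pooled value would exceed $D$, which is impossible for contractions of width $D$.

Now let $\dim V=D$ and $0<x\le1$. Let $F_w\subset V$ be the spectral subspace on which $(\Sigma_w)_V^{-1}\succeq xI$. Write $\mathbb E\dim F_w=\phi(x)D$. On $F_w$, we have $H_w(u)\le\delta\|u\|^2$ with $\delta=1/(Bx)$.

Let $X_\ell(w):V\to\mathcal K$ be component $\ell$ of the orthogonal projection onto $F_w$. These operators form a path of width $D$. Each of the $O(k)$ pooled operators in its defect has rank at most $CD$ and squared Frobenius norm at most $C\delta\phi D$. Hölder's inequality for their singular values gives
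$$\mathrm{Def}\le CkD(\delta\phi)^{\theta/2}.$$

Also $\dim F_w=\sum_\ell\|X_\ell\|_F^2\le\sum_\ell S(X_\ell)$. So (8) yields
$$\phi\le Ck^5(\delta\phi)^{\theta/2}+2k/B.$$
Since $\theta/(2-\theta)\ge1-2\alpha$ and $\phi\le1$, it follows that $\phi(x)\le Ck^{10}(Bx)^{2\alpha-1}$. Therefore
$$\mathbb E_wq_w(V)=D\int_0^12x\,\phi(x)\,dx\le CDB^{12\alpha-1}\le C\frac DdB^{13\alpha-1}.$$
As $\varepsilon=14\alpha$ and $\kappa=C_0B+2$, this is at most $\kappa^{\varepsilon-1}D/d$ for large $B$. $\square$

## E From Quiet Trajectories to Classification Error

Number the words, and let $\mu_w$ be $3\kappa$ times the number of $w$ times the first coordinate vector. We use classes $\mathcal N(\mu_w,\Sigma_w+\tau I)$ with $0\le\tau\le1$. The sample mean of the first coordinate alone separates classes with different words by Bhattacharyya distance at least $m$.

For two classes with the same word, every $M_u$ lies between $\Sigma_w$ and $2\Sigma_w$. Formula (2) gives
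$$\frac{(\tau-\tau')^2}{64}\,q_w(V)\le\mathrm{Bh}(V)\le\frac{(\tau-\tau')^2}{16}\,q_w(V).\tag{9}$$

*Proof of Theorem 2.* Take $\tau\in\{0,1\}$, and take $B$ large enough that $\kappa\ge\kappa_0$. If the machine halts, apply the subspace in part 1 of the Proposition to $\lfloor m/b\rfloor-1$ blocks of observations. Append the sample mean of the first coordinate. Then (1) and (9) give $E(d)\ge1/256$.

Otherwise, for each $V$ of dimension at most $d'm$, some word has $q_w(V)\le\kappa^{\varepsilon-1}d'm/d$. The upper bound on $E(d')$ follows from (1) and (9). $\square$

*Proof of the Corollary.* We may assume that $\varepsilon<1$ is rational. Apply Theorem 2 with $\varepsilon/2$ and with $\kappa_0$ large in terms of $C$ and $\varepsilon$. An approximation as in item 1 would decide halting. For a block projection, the smallest pairwise Bhattacharyya distance per observation is computable. By (1), it determines the exponent within a factor 2. So an algorithm as in item 2 or 3 would also decide halting. $\square$

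*Proof of Theorem 3.* Put $n_2=\lceil2/\varepsilon\rceil$, and choose an integer $h$ with $n_2e^{-h^2/256}\le\varepsilon$. Use the Proposition with $\varepsilon/2$. Take the classes with $\tau=jh/\sqrt m$ for $0\le j<n_2$.

If the machine halts, use the projection from the proof of Theorem 2. By (1) and (9), its error is at most $n_2e^{-h^2/256}+o(1)$.

Otherwise, every $V$ of dimension at most $\kappa^{1-\varepsilon}dm$ has $\mathbb E_wq_w(V)\le\kappa^{-\varepsilon/2}m$. Reveal $w$ to the classifier. Its conditional accuracy is at most $1/n_2$ plus the largest total variation distance from the class $j=0$. By (9) and Jensen's inequality, its overall accuracy is at most
$$1/n_2+n_2h\,\kappa^{-\varepsilon/4}.$$
This is at most $\varepsilon$ for large $B$. $\square$
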